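# Dynamic Self-Adaptation on Quadratics: The Safe Momentum Is of Order $1/\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic self-adaptation, due to Salomon and van Hemmen, tunes a parameter by trying its multiples by $\zeta$ and $1/\zeta$ and keeping the one with the lower cost. Its authors recommend applying this rule alternately to the learning rate and the momentum. We determine how much momentum is compatible with guaranteed convergence. We treat positive-definite quadratics of condition number $\kappa$, with the gradient unnormalized and the momentum truncated at a ceiling $a$. For $1<\zeta<2$, the procedure converges from every start, in every dimension, if $a\le c(\zeta)/\kappa$. This order is optimal. If in addition $\zeta\ge1.3$ or $a\le(\zeta-1)^2$, there is a two-dimensional quadratic with finely tuned eigenvalues and $\kappa\le\zeta^{11}\max(1,1/a)$ on which the procedure, started at rest with a suitable large learning rate, diverges exponentially. With no ceiling, or with $\zeta=1.8$ and $a=0.9$, it diverges on a parabola for an open set of large initial learning rates. Finally, for $1.3\le\zeta<2$, no ceiling gives a worst-case rate of better order than that of steepest descent.

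Keywords: Self-adaptation, Momentum, Heavy-ball method, Divergence, Lower bound.

## 1 Introduction

A network learns by adjusting its weights $\mathbf w$ so as to reduce a cost function $E$. A common way of doing so is gradient descent with momentum,

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla E(\mathbf w_t)+\alpha_t(\mathbf w_t-\mathbf w_{t-1}).\tag{1}$$

On a quadratic of condition number $\kappa$, steepest descent needs of the order of $\kappa$ iterations per digit. Polyak (1964) showed that suitable constants $\eta$ and $\alpha$ reduce this to $\sqrt\kappa$, with $\alpha$ close to 1. These constants depend on the spectrum, so one would like the algorithm to find them by itself.

Salomon and van Hemmen (1996) propose to find them by mutation and selection. For the learning rate alone they prove convergence on a parabola, whatever the initial rate, and argue that this persists in higher dimensions. They then adapt $\eta$ and $\alpha$ alternately and report large gains in experiments. On their two-dimensional quadratic test the normalized version stalls, while the unnormalized version (1) converges quickly. They close by asking how several parameters are best adapted. We ask how far a convergence guarantee can be extended to their alternating procedure. We first review the related work.

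Crowder and Wolfe (1972) and Powell (1976) show that conjugate gradients, which amounts to an exact choice of both parameters, may converge only linearly on a quadratic after a nonstandard start. Kuruzov et al. (2026) construct smooth strongly convex functions on which exact minimization over a bounded memory is not accelerated. These methods never increase the cost, so divergence is not at issue.

Lessard et al. (2016) and Goujaud et al. (2023) show that (1) with constant parameters can cycle on smooth strongly convex functions. Their examples are not quadratic. On a quadratic, constants with $0\le\alpha<1$ and $0<\eta\lambda_{\max}<2(1+\alpha)$ always give convergence.

The closest recent work is that of Surjanovic et al. (2025). Their AutoGD selects among multiples of the previous learning rate and may also decline to move. They prove convergence, and give non-quadratic examples of failure when the last option is removed. That analysis does not involve a momentum term.

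We know of no earlier convergence theorem or proof of divergence for the two-parameter procedure. We give both, and they match up to a factor that depends only on $\zeta$. The tools for the divergence proof are classical: minimal solutions of three-term recurrences (Gautschi 1967) and Floquet theory for Jacobi matrices (Teschl 2000). Imposing a real growth factor on a localized state is familiar from Hatano and Nelson (1996). Our convergence proof separates small from large eigenvalues, as Raydan (1993) does for another nonmonotone gradient method.

## 2 Dynamic self-adaptation of learning rate and momentum

Let $E(\mathbf w)=\frac12\mathbf w^TA\mathbf w$ with $A$ positive definite, and put $\kappa=\lambda_{\max}/\lambda_{\min}$. Fix a mutation factor $\zeta>1$, a *ceiling* $a\in(0,\infty]$, and positive initial values $\eta_{-1}$ and $\alpha_{-1}\le a$. For $t=0,1,\dots$ the procedure performs (1) with

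$$\begin{aligned}
t\text{ even:}&\quad \alpha_t=\alpha_{t-1},&&\eta_t\in\{\eta_{t-1}/\zeta,\ \zeta\eta_{t-1}\},\\
t\text{ odd:}&\quad \eta_t=\eta_{t-1},&&\alpha_t\in\{\alpha_{t-1}/\zeta,\ \min(a,\zeta\alpha_{t-1})\}.
\end{aligned}\tag{2}$$

It takes the candidate that gives the smaller $E(\mathbf w_{t+1})$, and the larger candidate in case of a tie. A start *at rest* means $\mathbf w_{-1}=\mathbf w_0$.

The original description leaves two details open. We mutate one parameter per iteration, in agreement with the cost factor of two reported there. The range $0\le\alpha\le1$ is stated there without a rule for enforcing it, so we allow truncation at any level, or none at all ($a=\infty$). As in the original, uphill steps are not rejected.

We use the abbreviations

$$\chi=\tfrac12(\zeta+\zeta^{-1}),\qquad \varepsilon=\tfrac12(1-\zeta^{-2}).$$

## 3 Divergence and the critical momentum

This section states the results and explains the ideas. The proofs are in the Appendix.

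Call a ceiling *safe* for $\kappa$ if the procedure converges from every start on every positive-definite quadratic of condition number at most $\kappa$. Let $a_c(\kappa)$ be the infimum of the ceilings that are not safe. Our main result, which follows from Theorems 5 and 6, is

$$\frac{c(\zeta)}{\kappa}\ \le\ a_c(\kappa)\ \le\ \frac{\zeta^{11}}{\kappa}\qquad\text{for }1<\zeta<2,\quad \kappa\ge\frac{\zeta^{11}}{(\zeta-1)^2},\tag{3}$$

where $c(\zeta)>0$ depends only on $\zeta$.

### 3.1 One-dimensional case

**A. Without a ceiling.** Take $E=\frac12w^2$. If the initial learning rate is much too large, selection lowers $\eta$ and raises $\alpha$ until they meet. At that stage $w_{t+1}\approx(\alpha_t-\eta_t)w_t$, so each parameter is drawn towards the other. Since a mutation has a fixed size, each can overshoot the other in turn, and then both grow forever.

This requires room for the ratio $\eta/\alpha$ between $\chi$ and $\zeta/\chi$. There is room exactly when $\zeta<\zeta_c^2$, where $\zeta_c\approx1.839$ is the critical factor of Salomon and van Hemmen. The cost then grows like $\zeta^{t^2/2}$ (Theorem 2).

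**B. With a customary ceiling.** Table 1 shows a run with the recommended $\zeta=1.8$ and with $a=0.9$. The momentum stays at its ceiling, and the learning rate alternates between $5.76$ and $3.2$. If the rate were frozen at $3.2$, the run would converge. Selection keeps returning to $5.76$, and $|w_t|$ grows by a factor above $2.5$ every four steps. The divergence survives small changes of the parameters (Theorem 3).

Table 1. Divergence for $E=\frac12w^2$, $\zeta=1.8$, $a=\alpha_{-1}=0.9$, $\eta_{-1}=10.368$ and $w_{-1}=w_0=1$. Entries are rounded, and the selected outcome is in bold.

| $t$ | mutated | candidates | $w_{t+1}$, smaller candidate | $w_{t+1}$, larger candidate |
|---|---|---|---|---|
| 0 | $\eta$ | 5.76, 18.66 | **−4.76** | −17.66 |
| 1 | $\alpha$ | 0.5, 0.9 | 19.78 | **17.47** |
| 2 | $\eta$ | 3.2, 10.37 | **−18.43** | −143.68 |
| 3 | $\alpha$ | 0.5, 0.9 | 22.60 | **8.23** |
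| 4 | $\eta$ | 1.78, 5.76 | 17.60 | **−15.20** |
| 5 | $\alpha$ | 0.5, 0.9 | 60.63 | **51.25** |
| 6 | $\eta$ | 3.2, 10.37 | **−52.95** | −420.34 |
| 7 | $\alpha$ | 0.5, 0.9 | 64.39 | **22.71** |
| 8 | $\eta$ | 1.78, 5.76 | 50.43 | **−40.00** |

### 3.2 Two-dimensional case

A small ceiling requires a different mechanism. When $\eta\lambda$ is large, a coordinate with eigenvalue $\lambda$ has a *rising* solution, whose modulus is multiplied by about $\eta\lambda$ per step. It also has a *falling* solution, with factor about $a/(\eta\lambda)$. On the falling solution the gradient and momentum terms nearly cancel, and selection favors the learning rate that maintains the cancellation, however large it is. A dominant coordinate can therefore lead the learning rate up a long ramp. If it rises again on the way down, it is left with a factor of about $a$ for each step of the ramp.

Two coordinates can take turns. The flat one leads the learning rate up a high hill of $2H$ steps. On the way down, the steep one gains a factor of about $\kappa$ per step over it. The steep one then spends this advantage on leading the way up a much lower hill. On that hill the flat one rises in both directions and catches up. Over a period both are multiplied by about $(a\kappa)^{2H}$, which suggests divergence for $a\kappa>1$.

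Theorem 5 makes this precise. The eigenvalues must be tuned so that each coordinate enters its falling solution at the right moment. The starting point may vary in an open set.

### 3.3 $n$-dimensional case

The same balance gives convergence when $a\kappa$ is small. Two steps at a large rate $\eta$ amplify the gradient by at most about $(\eta\lambda_{\max})^2$. To climb back to that rate, the procedure must pass a selection test. It can do so only if the stable coordinates dominate, or if the gradient has just shrunk by about $(a/\max(1,\eta\lambda_{\min}))^2$. In the second case the round trip gives a factor $O(a^2\kappa^2)$. Theorem 6 combines the two cases in one potential. It does not use the rule by which the momentum is chosen.

## 4 Performance

A ceiling of order $1/\kappa$ is far below Polyak's momentum, and it does not accelerate. For small $a$ and large $\kappa$, Theorem 7 gives a run from rest with

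$$E(\mathbf w_t)\ge\tfrac12(1-8/\kappa)^{2t}E(\mathbf w_0)\qquad\text{for all }t.\tag{4}$$

Now let $1.3\le\zeta<2$, a range that contains the values $1.3$, $1.8$ and $1.839$ suggested by Salomon and van Hemmen, and let $\kappa$ be large. Apply Theorem 7 if $a<\zeta^{11}/\kappa$, Theorem 5 if $\zeta^{11}/\kappa\le a<\infty$, and Theorem 2 if $a=\infty$. For *every* ceiling we obtain a quadratic in at most two dimensions, with condition number at most $\kappa$, on which some run from rest either diverges or obeys (4).

## 5 Conclusion

For the unnormalized alternating procedure (2) on positive-definite quadratics we have shown the following.

- For $1<\zeta<2$ and large $\kappa$, the critical momentum is of order $1/\kappa$.
- For $1.3\le\zeta<2$, no positive ceiling is safe for all quadratics, even in the plane.
- In the same range, no ceiling improves on the order $\kappa$ of iterations per digit in the worst case, even if it is chosen with knowledge of $\kappa$.

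These are worst-case statements and do not contradict the reported experiments. Our divergent runs start with a large learning rate, and the example for small ceilings needs tuned eigenvalues. We do not know whether a small ceiling admits divergence on an open set of quadratics. The best constants in (3), the normalized procedure, and simultaneous mutation of both parameters also remain open.

## References

Crowder, H. and Wolfe, P. (1972). Linear convergence of the conjugate gradient method. *IBM Journal of Research and Development*, **16**:431–433.

Gautschi, W. (1967). Computational aspects of three-term recurrence relations. *SIAM Review*, **9**:24–82.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Hatano, N. and Nelson, D. R. (1996). Localization transitions in non-Hermitian quantum mechanics. *Physical Review Letters*, **77**:570–573.

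Kuruzov, I., Dorofeev, I., and Gasnikov, A. (2026). Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, **26**:57–95.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, **4**(5):1–17.

Powell, M. J. D. (1976). Some convergence properties of the conjugate gradient method. *Mathematical Programming*, **11**:42–49.

Raydan, M. (1993). On the Barzilai and Borwein choice of steplength for the gradient method. *IMA Journal of Numerical Analysis*, **13**:321–326.

Salomon, R. and van Hemmen, J. L. (1996). Accelerating backpropagation through dynamic self-adaptation. *Neural Networks*, **9**:589–601.

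Surjanovic, N., Bouchard-Côté, A., and Campbell, T. (2025). AutoGD: Automatic learning rate selection for gradient descent. arXiv:2510.09923.

Teschl, G. (2000). *Jacobi Operators and Completely Integrable Nonlinear Lattices.* American Mathematical Society.

## Appendix

We work in an eigenbasis of $A$ and write $\mathbf g_t=A\mathbf w_t$. If $\alpha_t=a$ and a coordinate with eigenvalue $\lambda$ is written as $x_t=(-\sqrt a)^tv_t$, then (1) becomes

$$v_{t+1}+v_{t-1}=b_tv_t,\qquad b_t=\frac{\eta_t\lambda-1-a}{\sqrt a}.\tag{5}$$

**Lemma 1** (a) At an even time the larger learning rate is selected if and only if

$$\chi\eta_{t-1}\,\mathbf g_t^TA\mathbf g_t\le(1+\alpha_t)|\mathbf g_t|^2-\alpha_t\,\mathbf g_t\cdot\mathbf g_{t-1}.\tag{6}$$

(b) Let a sequence obey (1) with $\alpha_t=a<\infty$ and prescribed learning rates. A prescribed decrease at time $t$ is strictly better than its competitor if $v_tv_{t+1}>0$ in every coordinate. Keeping the momentum at $a$ is strictly better if also $v_{t-1}v_t>0$ in every coordinate. A prescribed increase is strictly better if and only if

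$$\sum_{\text{coordinates}}\lambda^2v_t\left(\varepsilon\eta_t\lambda v_t-\sqrt a\,v_{t+1}\right)>0.\tag{7}$$

**Proof.** The cost is a convex quadratic in $\eta$, and (6) says that its derivative at the midpoint $\chi\eta_{t-1}$ of the candidates is not positive. In (b), the three competitors replace $x_{t+1}$ by

$$x_{t+1}-(\zeta^2-1)\eta_t\lambda x_t,\qquad x_{t+1}-a(1-\zeta^{-1})(x_t-x_{t-1}),\qquad x_{t+1}+2\varepsilon\eta_t\lambda x_t,$$

respectively. If the signs of $x$ alternate, the first two have larger modulus than $x_{t+1}$. The third changes the cost by $2\varepsilon\eta_ta^t$ times the sum in (7). □

### Divergence on a parabola

Recall that $\zeta_c$ is the real root of $x^3-x^2-x-1$. With $x=\sqrt\zeta$, the inequality $\chi<\zeta/\chi$ reads $(x-1)(x^3-x^2-x-1)<0$. It therefore holds exactly for $1<\zeta<\zeta_c^2$.

**Theorem 2** Let $E=\frac12w^2$, $a=\infty$, $1<\zeta<\zeta_c^2$ and $\alpha_{-1}>0$. Let $\eta_{-1}=s\zeta^{2j-1}\alpha_{-1}$ with $\chi<s<\zeta/\chi$. If the integer $j$ is large enough, locally uniformly in $s$, then every run from rest with $w_0\ne0$ has $E(w_t)=\zeta^{t^2/2+O(t)}$.

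**Proof.** Put $z_t=w_t/w_{t-1}$, $u_t=1-1/z_t$ and $M_t=\max(\eta_t,\alpha_t)$. Then $z_{t+1}=1-\eta_t+\alpha_tu_t$. At even times $\eta$ increases if and only if $\chi\eta_{t-1}\le1+\alpha_{t-1}u_t$. At odd times with $u_t>0$, $\alpha$ increases if and only if $\chi\alpha_{t-1}u_t\le\eta_{t-1}-1$.

The ratio $\eta_t/\alpha_t$ lies in $s\zeta^{\mathbb Z}$, which avoids a neighborhood of $[1/\chi,\chi]$. Hence there is a number $R$ with the following property. If $M_{t-1}$, $M_t$ and $|z_t|$ are at least $R$, then step $t$ divides the ratio by $\zeta$ when it exceeds 1 and multiplies it by $\zeta$ otherwise, and

$$cM_t\le|z_{t+1}|\le3M_t,\qquad c=\tfrac12(1-1/\chi).$$

Take $j$ so large that $\sqrt{\eta_{-1}\alpha_{-1}/\zeta}\ge R/c$. Since $u_0=0$, step 0 lowers $\eta$ and gives $|z_1|=\eta_0-1\ge R$. By induction, steps $0,\dots,2j-1$ alternately lower $\eta$ and raise $\alpha$. Afterwards the ratio is $s/\zeta<1$ before each even step and $s>1$ before each odd step, so both parameters always increase. The induction continues because $\eta_t\alpha_t\ge\eta_{-1}\alpha_{-1}/\zeta$ keeps $M_t\ge R/c$. Thus $\log_\zeta|z_t|=t/2+O(1)$, and summation finishes the proof. □

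**Theorem 3** The run of Table 1 diverges exponentially. So does every run from rest with $w_0\ne0$, $\alpha_{-1}=a$, and $(\zeta,a,\eta_{-1})$ sufficiently close to $(1.8,\,0.9,\,10.368)$.

**Proof.** Prescribe $\alpha_t=0.9$ and the periodic rates $5.76,\,5.76,\,3.2,\,3.2$. The ratios $r_t=-w_t/w_{t-1}$ obey $r_{t+1}=\eta_t-1.9-0.9/r_t$, with $r_1=4.76$ and $r_2\in(3.3,3.7)$. If $r_{4j+2}\in[3.3,3.7]$, the next four ratios lie in the interiors of

$$[1.027,\,1.057],\qquad[0.423,\,0.449],\qquad[1.73,\,1.86],\qquad[3.33,\,3.38].$$

So all $r_t$ with $t\ge1$ are positive, and the product of these four exceeds $2.5$. By Lemma 1(b), only the increases need checking. They require $r_{4j+5}<5.76\,\varepsilon=1.991\ldots$, which holds. The argument uses finitely many strict inequalities, so it persists under small perturbations. □

### Divergence under an arbitrary ceiling

We use the following elementary fact about (5), together with its mirror image under time reversal.

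(∗) If $b_t\ge3$, the map $r\mapsto1/(b_t-r)$ sends $[-1,1]$ into $(0,\frac12]$ and contracts by a factor $\frac14$. If moreover $|v_{t-1}|\le|v_t|$ and $v_t\neq0$, then $v_{t+1}/v_t\in[b_t-1,b_t+1]$.

The *valley equation* with parameter $h>0$ is (5) on $\mathbb Z$ with $\eta_t\lambda=h\zeta^{|\lfloor t/2\rfloor|}$. It is symmetric under $t\mapsto1-t$. By (∗) it has a solution $\phi^+$ that tends to zero as $t\to+\infty$. For large $t$ the ratios $r_t=\phi^+_t/\phi^+_{t-1}$ are given by the continued fraction $r_t=1/(b_t-r_{t+1})$, so $\phi^+$ can be chosen continuous in $h$. Every solution not proportional to $\phi^+$ eventually increases in modulus, since otherwise its ratios would stay in $(-1,1)$ and equal the continued fraction. Let $\phi^-$ be the corresponding solution at $-\infty$. We call $h$ *resonant* if $\phi^+$ and $\phi^-$ are proportional.

**Lemma 4** Let $1<\zeta<2$ and $0<a<\infty$, and suppose that $\zeta\ge1.3$ or $a\le(\zeta-1)^2$.

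(a) There is a largest resonant value $h_*$, and its decaying solution $\phi$ is positive. Near $h_*$, the function
$$F(h)=b_0-\phi_1^+/\phi_0^+-\phi_{-1}^-/\phi_0^-$$
is continuous and strictly increasing, with $F(h_*)=0$.

(b) $\sqrt a\,\phi_{t+1}<\varepsilon\zeta^{t/2}h_*\phi_t$ for all even $t\ge2$.

(c) Among any ten consecutive integers $m$, there is one for which $\zeta^{-m}h_*$ is not resonant.

**Proof.** (a) The resonant values are the eigenvalues associated with the Rayleigh quotient

$$\frac{(1+a)\sum v_t^2+2\sqrt a\sum v_tv_{t+1}}{\sum\zeta^{|\lfloor t/2\rfloor|}v_t^2}.$$

The corresponding symmetric operator is compact and irreducible, with nonnegative entries. By the Perron–Frobenius theorem its largest eigenvalue $h_*$ is simple and has a positive eigenvector. By symmetry $\phi_0=\phi_1$. For $h$ near $h_*$, all $r_t$ with $t\ge1$ remain positive. The continued fraction then shows that they decrease in $h$. The same holds for $\phi^-$, which proves the claim about $F$.

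(b) The test vector supported on $\{0,1\}$ with equal entries gives $s:=h_*/\sqrt a\ge1+\sqrt a+1/\sqrt a$. Under either hypothesis, $y:=(\zeta-1)s\ge0.9$. Since $b_t$ is nondecreasing for $t\ge1$, we have $1=r_1\ge r_2\ge\cdots$. Moreover $b_1=1+r_2$ and $b_3=b_1+y$, so $1/r_3=b_3-r_4\ge1+y$. As $\varepsilon\zeta>\frac34(\zeta-1)$, we obtain

$$\varepsilon\zeta s/r_3>\tfrac34\,y(1+y)>1.$$

This is the case $t=2$. The other cases follow because $r_t$ is nonincreasing.

(c) A resonant solution is symmetric or antisymmetric. Suppose that $h$ and $h/\zeta$ are both resonant, and let $v$ be the decaying solution for $h/\zeta$. For $t\ge0$ the sequence $v_{t+2}$ is the decaying solution for $h$. Hence $v_0=\pm v_1\ne0$ and $v_3=\pm v_2$. The equations at $t=1,2$ give $(b_1\mp1)(b_2\mp1)=1$, with independent signs. These are four quadratic equations in $h$, with at most eight roots in all. Ten consecutive resonant values would supply nine. □

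**Theorem 5** Under the hypotheses of Lemma 4, there are a two-dimensional positive-definite quadratic with $\kappa\le\zeta^{11}\max(1,1/a)$, an initial rate $\eta_{-1}$, and a nonempty open set of starting points for which the run from rest with $\alpha_{-1}=a$ diverges exponentially.

**Proof.** We prescribe the learning rates, construct a growing solution of (1) with $\alpha_t=a$, and then check that selection makes the prescribed choices.

*Step 1: the schedule.* By Lemma 4(c), fix an integer $m\ge1$ such that $\zeta^{-m}h_*$ is not resonant and

$$a\zeta^m>1,\qquad\zeta^m\le\zeta^{10}\max(1,1/a).$$

Let $H$ be a large integer. All asymptotic notation refers to $H\to\infty$. Put

$$\ell=\lfloor\sqrt{mH}\rfloor,\quad p=2(m+\ell),\quad\tau=p+2\ell,\quad q=\tau+2H,\quad N=4(m+\ell+H).$$

Let $\eta_0=1$. Multiply the rate by $\zeta$ at the even times in $(0,p]$ and $(\tau,q]$, and divide it by $\zeta$ at the even times in $(p,\tau]$ and $(q,N]$. Extend with period $N$. The schedule has valleys $\eta_0=1$ and $\eta_\tau=\zeta^m$, a low peak $\eta_p=\zeta^{m+\ell}$, and a high peak $\eta_q=\zeta^{m+H}$.

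The eigenvalues will be $\lambda_1=h_1$ and $\lambda_2=\zeta^{-m}h_2$, with $h_1,h_2$ near $h_*$. The *home* valleys of coordinate $i$ are $\sigma_i+N\mathbb Z$, where $\sigma_1=0$ and $\sigma_2=\tau$. Around a home valley, (5) is the valley equation with parameter $h_i$. Around the other valleys the parameter is $\zeta^mh_1$ or $\zeta^{-m}h_2$.

*Step 2: two fundamental solutions.* Neither $\zeta^mh_*$ nor $\zeta^{-m}h_*$ is resonant. We can therefore fix an integer $K$ and a compact interval $I$ around $h_*$, both independent of $H$, such that Lemma 4(a) applies on $I$ and the following hold for $h\in I$.

1. For the parameters $h$ and $\zeta^{\pm m}h$, we have $b_t\ge4/\varepsilon>3$ when $|t|\ge K$.
2. For the parameter $h$, a nonzero solution with $v_0=0$ has $|v_K|>|v_{K-1}|$ and $|v_{-K}|>|v_{1-K}|$.
3. For the parameters $\zeta^{\pm m}h$, we have $|\phi^-_K|>|\phi^-_{K-1}|$ and $|\phi^+_{-K}|>|\phi^+_{1-K}|$.

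A *window* consists of the times within distance $K$ of a valley. A *hill* is the interval between consecutive windows, endpoints included.

Fix a coordinate, with $\sigma=\sigma_i$ and $h=h_i\in I$. Let $P$ and $Q$ solve (5) with

$$P_\sigma=0,\quad P_{\sigma+1}=1,\qquad Q_{\sigma+N}=0,\quad Q_{\sigma+N-1}=1.$$

Their Wronskian is constant, so $P_{\sigma+N}=Q_\sigma=:Z$.

Follow $P$ from left to right. By property 2 and (∗), $P_{t+1}/P_t\in[b_t-1,b_t+1]$ on the first hill. The descent into the next window has length tending to infinity. By the contraction in (∗), $P$ is therefore asymptotically proportional to $\phi^-$ in that window. By property 3 it leaves the window increasing in modulus, having changed by a factor whose modulus is bounded above and below. The same ratio bounds then hold on the second hill. In the last window $P$ is again asymptotically proportional to $\phi^-$, and $\phi_0^-\ne0$. The mirror argument applies to $Q$.

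Thus $Z\ne0$. On each hill $P$ and $Q$ have constant signs, $|P|$ increases, and $|Q|$ decreases. Put $\beta_t=\log_\zeta(\eta_t\lambda/\sqrt a)$. On hills $\log_\zeta(b_t\pm1)=\beta_t+O(1/\eta_t)$, and the sum of $1/\eta_t$ over a period is bounded. Hence, on the hills in $[\sigma,\sigma+N]$,

$$\log_\zeta\left|\frac{Q_t}Z\right|=-\sum_{\sigma<s\le t}\beta_s+O(1),\qquad\log_\zeta\left|\frac{P_t}Z\right|=-\sum_{t\le s<\sigma+N}\beta_s+O(1).\tag{8}$$

In the windows the right-hand sides are upper bounds. Also $\log_\zeta|Z|=2H^2+O(H)$. All of this is uniform in $h\in I$.

*Step 3: the eigenvalues.* Let $\Lambda=\pm\zeta^{2mH}$, with the sign of $P_qQ_q$. By continuity this sign does not depend on $h\in I$. Define the falling and rising parts

$$D=Q/Z,\qquad U=\Lambda P/Z.$$

They have the same sign on the high hill. The solution $v=D+U$ has $v_\sigma=1$ and $v_{\sigma+N}=\Lambda$. It satisfies $v_{t+N}=\Lambda v_t$ for all $t$ if and only if $v_{\sigma+N-1}=\Lambda v_{\sigma-1}$, that is,

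$$b_\sigma-\frac{Q_{\sigma+1}}{Q_\sigma}-\frac{P_{\sigma+N-1}}{P_{\sigma+N}}=\frac{\Lambda+\Lambda^{-1}}Z.\tag{9}$$

Uniformly on $I$, the left side tends to $F(h)$ and the right side to zero. Both are continuous, so (9) has a root $h_i\to h_*$. This fixes $\lambda_1$ and $\lambda_2$, and $\kappa=\zeta^m(1+o(1))$ obeys the stated bound.

Put $X=H^2+2H\log_\zeta(h_*/\sqrt a)$. Up to $o(H)$, the sum of $\beta_t$ over each of $(0,p]$ and $(p,\tau]$ is $mH$ for both coordinates. Over each of $(\tau,q]$ and $(q,N]$ it is $X+2mH$ for coordinate 1 and $X$ for coordinate 2. Since $\beta_q=H+o(H)$, equation (8) gives, up to $o(H)$,

$$\log_\zeta|D_q^{(1)}|=-X-4mH,\qquad\log_\zeta|D_q^{(2)}|=-X,\qquad\log_\zeta|U_q^{(1)}|=\log_\zeta|U_q^{(2)}|=-X-H.\tag{10}$$

On the low hill, (8) shows that $|U^{(1)}/D^{(1)}|$ and $|D^{(2)}/U^{(2)}|$ are at most $\zeta^{-H^2}$.

*Step 4: a start at rest.* The run will begin at the even time $q$, with initial rate $\zeta\eta_q$, so that its first prescribed move is a decrease. For each coordinate take

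$$y=d_0D+U,\qquad d_0=-\frac{U_{q-1}+\sqrt a\,U_q}{D_{q-1}+\sqrt a\,D_q}.$$

Then $y_{q-1}=-\sqrt a\,y_q$, which is the condition for rest. We have $|d_0|=\zeta^{-H+o(H)}|U_q/D_q|$. Hence $d_0D_t=o(U_t)$ on the remainder of the first high hill. By (10), $d_0=o(\Lambda^2)$ for coordinate 1 and $d_0=o(1)$ for coordinate 2.

Equation (9) is invariant under $\Lambda\mapsto\Lambda^{-1}$, so $\tilde v=D+\Lambda^{-2}U$ satisfies $\tilde v_{t+N}=\Lambda^{-1}\tilde v_t$. Now $y=(1-e)v+e\Lambda^2\tilde v$, where $e=(d_0-1)/(\Lambda^2-1)\to0$. Consequently

$$y_{t+jN}=\Lambda^j\left[(1+o(1))D_t+(1+o(1))U_t\right],\qquad\sigma\le t\le\sigma+N,\tag{11}$$

uniformly in $j\ge1$. Define

$$\mathbf w_t=(-\sqrt a)^t\left(\zeta^{H/2}y_t^{(1)},\ y_t^{(2)}\right).$$

Table 2, which follows from (8), (10) and (11), compares the two coordinates.

Table 2. Base-$\zeta$ logarithms of the moduli at time $t+jN$, $j\ge1$, after division by $|\Lambda|^j$ and up to $o(H)$.

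| | window at $0$ | $t=p$ | window at $\tau$ | $t=q$ |
|---|---|---|---|---|
| $\zeta^{H/2}y^{(1)}$ | $H/2$ | $H/2-mH$ | $\le H/2-2mH$ | $-X-H/2$ |
| $y^{(2)}$ | $\le-2mH$ | $-mH$ | $0$ | $-X$ |

*Step 5: selection.* Consider first a window. For the home coordinate, (11) shows that the ratio of the two values at the bottom of the valley tends to $\phi_1/\phi_0$. After normalization this coordinate therefore tends to $\phi$ on the window and its two neighboring times. By Table 2 the other coordinate is exponentially smaller. By Lemmas 1(b) and 4, every prescribed choice is strictly better for $\phi$ alone. There are boundedly many choices in a window, so they remain strictly better for large $H$, uniformly in $j$.

On each hill, from time $q$ on, each coordinate of $y$ has constant sign. Indeed, either its two parts have the same sign or one is negligible. By Lemma 1(b), all prescribed decreases outside the windows are selected, and the momentum stays at $a$.

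It remains to check the increases outside the windows. On the ascent to $p$, coordinate 1 is asymptotic to its falling part and coordinate 2 to its rising part. Their ratio is least favorable at $p$, up to a factor $1+o(1)$. There coordinate 1 leads by $\zeta^{H/2+o(H)}$.

On the ascent to $q$, coordinate 2 is asymptotic to its falling part, because $|U^{(2)}/D^{(2)}|$ increases up to the value $\zeta^{-H+o(H)}$ at $q$. Since $\lambda_1>\lambda_2$, equation (8) gives

$$\zeta^{H/2}|D_t^{(1)}/D_t^{(2)}|\le\zeta^{H/2-2mH+o(H)}.$$

The quantity $\zeta^{H/2}|U_t^{(1)}/D_t^{(2)}|$ increases with $t$ and equals $\zeta^{-H/2+o(H)}$ at $q$. So coordinate 2 leads by an exponentially large factor.

On either ascent the leader has $U_t=o(D_t)$, and (∗) gives $|y_{t+1}|\le(2+o(1)\eta_t)|y_t|$. By property 1, $\varepsilon\eta_t\lambda\ge4\sqrt a$. The leader's term in (7) is therefore at least $\frac14\varepsilon\eta_t\lambda^3$ times its squared amplitude. The other coordinate has $|y_{t+1}|\le2(b_t+1)|y_t|$, so its term is $O(\eta_t)$ times its own, exponentially smaller, squared amplitude. Hence (7) holds.

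*Step 6: growth.* Fix $H$ large. We have shown that $(\mathbf w_t)_{t\ge q}$ is a run of the procedure from rest. The estimates are unaffected if the two coordinates are multiplied by separate factors in $(\frac12,2)$, which gives an open set of starting points. As $j\to\infty$, we have $\Lambda^{-j}y_{t+jN}\to(1-e)v_t$. For each $t$ this limit is nonzero in at least one coordinate, by Step 5. The growth factor of $|\mathbf w_t|$ per period is thus

$$a^{N/2}|\Lambda|=(a\zeta^m)^{2H}\zeta^{o(H)}>1.\qquad\square$$

### Convergence under a low ceiling

**Theorem 6** For $1<\zeta<2$ there is $c(\zeta)>0$ such that the following holds in every dimension. Suppose that $a\kappa\le c(\zeta)$, that the learning rate is selected as in (2), and that the momenta $\alpha_t\in[0,a]$ are arbitrary. Then $\mathbf w_t\to0$ for all $\mathbf w_{-1}$, $\mathbf w_0$ and $\eta_{-1}>0$.

**Proof.** The positive constants $c$ and $C$ depend only on $\zeta$. Since $\kappa\ge1$, we may assume that $a$ is as small as these constants require. The gradients obey

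$$\mathbf g_{t+1}=(1+\alpha_t-\eta_tA)\mathbf g_t-\alpha_t\mathbf g_{t-1}.\tag{12}$$

Steps $2j$ and $2j+1$ form *block* $j$. Their common rate is $\eta(k_j)$, where $\eta(k)=\eta_{-1}\zeta^k$, and we call $k_j$ the *level*. Put

$$\Gamma(k)=\max(1,\eta(k)\lambda_{\max}),\qquad\nu(k)=\max(1,\eta(k)\lambda_{\min}),\qquad S_j=|\mathbf g_{2j}|+\frac a{\nu(k_j)}|\mathbf g_{2j-1}|.$$

Note that $\nu\le\Gamma\le\kappa\nu$. From (12),

$$|\mathbf g_{2j+1}|\le2\Gamma(k_j)S_j,\qquad S_{j+1}\le7\Gamma(k_j)^2S_j.\tag{13}$$

*Decreases from a low level.* Let $k_*$ be the highest level with $\eta(k_*)\lambda_{\max}\le2/5$. Suppose that $k_j\le k_*$ and that the rate decreases at $t=2j+2$. Then (6) fails, and $\chi<5/4$ gives $|\mathbf g_t|\le2a|\mathbf g_{t-1}|$. Hence

$$S_{j+1}\le6aS_j.\tag{14}$$

*Stable coordinates.* Let $\theta=1+\zeta/2$, so that $\zeta<\theta<2$. For one coordinate $g_t$ of the gradient, put $\rho_t=|g_t|+4a|g_t-g_{t-1}|$. This is comparable to $|g_t|+a|g_{t-1}|$. If $h=\eta_t\lambda\le\theta$, then

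$$\rho_{t+1}\le(|1-h|+4ah)|g_t|+a(1+4a)|g_t-g_{t-1}|\le e^{-ch}\rho_t.\tag{15}$$

*Increases.* Suppose that the level rises to $k$ at $t=2j+2$, and write $\nu=\nu(k)$. Split $\mathbf g=\mathbf g'+\mathbf g''$, where $\mathbf g'$ contains the coordinates with $\eta(k)\lambda\le\theta$. Put $T=|\mathbf g_t'|+a|\mathbf g_{t-1}'|$. Since $\theta>\zeta$, the remaining coordinates satisfy $\eta_{t-1}\lambda-1-a\ge c\nu$. Therefore (6), and (12) at time $t-1$, give

$$c\nu|\mathbf g_t''|^2\le2T^2+a|\mathbf g_t''||\mathbf g_{t-1}''|,\qquad c\nu|\mathbf g_{t-1}''|\le|\mathbf g_t''|+a|\mathbf g_{t-2}|.$$

The first inequality implies $|\mathbf g_t''|\le CT+C(a/\nu)|\mathbf g_{t-1}''|$. The second implies $(a/\nu)|\mathbf g_{t-1}''|\le Ca|\mathbf g_t''|+C(a/\nu)^2S_j$. For small $a$ they combine to

$$S_{j+1}\le C(a/\nu)^2S_j+CT.\tag{16}$$

If $\eta(k)\lambda_{\min}>\theta$, then $T=0$. Otherwise put $\bar k=\max(k,k_*)$, and let $i<j$ be the last block whose level exceeds $\bar k$. That level is $\bar k+1$. In block $i$ the coordinates of $\mathbf g'$ have $\eta\lambda\le4$, and $\nu(k_i)\le4$. The Euclidean norm of their values $\rho_{2i+2}$ is thus at most $CS_i$. In all later blocks up to $j$ they obey (15). Hence

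$$T\le CS_i\,e_{ij},\qquad e_{ij}=\exp\Big(-c\lambda_{\min}\sum_{s=2i+2}^{2j+1}\eta_s\Big).\tag{17}$$

If there is no such block, the same reasoning gives $T\le CS_0\,e_{-1,j}$.

*The potential.* Let $W(k)=1$ for $k\le k_*$, and $W(k)=W(k-1)/(B\,\Gamma(k)^2)$ for $k>k_*$, where $B\ge28$ is a constant. Put $V_j=S_j/W(k_j)$. At a decrease, (13) or (14) gives $V_{j+1}\le V_j/4$. At an increase, (16) and (17) give

$$V_{j+1}\le CB(a\kappa)^2V_j+(C/B)\,e_{ij}V_i.$$

Choose $B$ large and then $a\kappa$ small, so that

$$V_{j+1}\le\tfrac14V_j+\tfrac14e_{ij}V_i.\tag{18}$$

The last term is absent if $T=0$. If block $i$ does not exist, it is replaced by $C'e_{-1,j}$ with $C'$ independent of $j$. This is because $W(k)$ is bounded below on the levels with $\eta(k)\lambda_{\min}\le\theta$.

By induction $V_j$ is bounded. Suppose that $\sum\eta_t=\infty$. Then $e_{ij}\to0$ for each fixed $i$, so (18) yields $\limsup V_j\le\frac12\limsup V_j$. Thus $V_j\to0$. Since $\Gamma W\le1$, equation (13) gives $\mathbf g_t\to0$.

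Suppose instead that $\sum\eta_t<\infty$. Then $k_j\to-\infty$. Eventually (15) applies to all coordinates, so the Euclidean norm of the vector of all $\rho_t$ no longer increases. By (14) it is at least halved at each of the infinitely many later decreases. Again $\mathbf g_t\to0$. □

**Theorem 7** For $1<\zeta<2$ there is $\delta>0$ such that, whenever $a\le\delta$ and $\kappa\ge1/\delta$, some run from rest on a two-dimensional quadratic of condition number at most $\kappa$ obeys (4).

**Proof.** Prescribe $\alpha_t=a$, $\eta_{-1}=\zeta$, and the periodic rates $1,1,\zeta,\zeta$. Take a flat eigenvalue $\mu=2/\kappa$ and a steep eigenvalue $\lambda<2$ near $1+1/\zeta$. Here $o(1)$ refers to $\delta\to0$.

In the steep coordinate the ratios $z_t=x_t/x_{t-1}$ obey $z_{t+1}=1+a-\eta_t\lambda-a/z_t$, and the flat coordinate obeys the same recurrence with $\mu$. From rest, each ratio with $t\ge1$ stays within $O(a)$ of its value for $a=0$. In that range the maps contract by a factor $O(a)$. The ratios thus approach a periodic sequence that depends continuously on the eigenvalue, and the sum of their deviations from it is $O(a)$.

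The product of the periodic ratios is $1+o(1)$ for the flat coordinate and $(1-\lambda)^2(1-\zeta\lambda)^2+o(1)$ for the steep one. The last polynomial increases through 1 at $1+1/\zeta$. We can therefore choose $\lambda=1+1/\zeta+o(1)$ so that the two products agree.

Let $y_t$ be the ratio of the steep to the flat component of the gradient, and start with $y_0^2=1/(\chi\lambda-1)$. Uniformly in $j$, we have $y_{4j}=y_0+o(1)$ and $y_{4j+2}=\zeta^{-2}y_0+o(1)$. Criterion (6) reads

$$(\chi\eta_{t-1}\lambda-1)y_t^2\le1+o(1).$$

It fails at $t=4j$ and holds at $t=4j+2$, as prescribed.

In the flat coordinate, $1-z_{t+1}=\eta_t\mu+a(1-z_t)/z_t$, which lies in $(0,4\mu]$ by induction. This coordinate approaches zero monotonically, while the steep one alternates in sign. A smaller momentum would increase the modulus of both, so the momentum stays at $a$. Finally, the flat coordinate carries at least half of $E(\mathbf w_0)$ and retains at least the fraction $1-8/\kappa$ of its size at each step. This proves (4). □
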